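# Inverse-Variance Fusion Widens a Search Sweep by π/2: Optimal Lanes and Optimality of the Lawnmower

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors that fuse their measurements can jointly sense locations that none of them senses alone. We ask how much this helps a moving team, in the inverse-variance model of Ziavras, Zhang, Sundaram and Brinton. The answer rests on a sharp integral inequality for sums of inverse squares, which we prove by subharmonicity. The widest lane that $n$ agents of range $r$ can sweep has width $r(\pi n-\frac1\pi\ln n+O(1))$, against $2rn$ without fusion. We then consider all plans built from long straight legs, with arbitrary headings, crossings, timing and sensor ranges. For every prior and every convex nonincreasing loss of the best fused precision, a lawnmower with locally even spacing is asymptotically optimal among them. This gives the least expected fused variance in closed form. It also shows that Koopman's 1946 error-function formula for parallel sweeps bounds the detection probability of every such plan. For tracks that turn on the scale of the sensing range, we prove only that the gain in swept area is at most $2$.

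## I. INTRODUCTION

A search team that pools its measurements should cover ground faster than one that does not. In the framework of [1], a sensor's variance grows quadratically with distance, the inverse variances of all agents are added, and a location is sensed once the sum passes a threshold. The search-time guarantee of [1] is proportional to the length of a window in which locations are revisited, and a lawnmower sweep serves as the naive baseline. This raises a question: *how much can fusion increase the ground that a team sweeps, and does any pattern exploit it better than the lawnmower?*

**Key Challenges.** Two features of fused sensing stand in the way.

*1. Footprints do not add.* A square grid of $n$ agents, spaced by a small multiple of $r\sqrt{\ln n}$, senses its whole convex hull. Fusion thus enlarges the instantaneous footprint by an unbounded factor, and no bound can be obtained by treating agents separately.

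*2. Tracks interact in two dimensions.* Crossing tracks reinforce one another, and weak sensors can patch the holes left by strong ones. A sharp bound has to account for partly sensed ground as well as sensed ground.

**Main Contributions.**

- **A Sharp Inequality:** Lemma V.1 bounds the integral of a square-root measure of partial sensing by $\pi$ times the sum of the ranges. Equality holds whenever no gap between sensors is oversensed.
- **The Widest Lane:** Theorem V.2 gives optimality conditions for formations with arbitrary ranges. For identical agents it determines the optimal width up to a bounded term.
- **Optimality of the Lawnmower:** Theorem V.5 identifies the best asymptotic value of every convex nonincreasing loss over plans with long legs. Corollaries give the optimal coverage time, the optimal fused variance and the optimality of Koopman's formula.

## II. RELATED WORKS

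Declaring a point covered when a fused estimate is accurate enough goes back at least to information coverage [2], with a barrier version in [3]. Scaling laws for the benefit of fusion in static networks appear in [4]. For moving searchers, Koopman [5] computed the detection probability of equally spaced parallel tracks under an inverse-cube law. We know of no earlier proof that other headings and spacings cannot improve on it. Without fusion, the asymptotically best connected network of a given length was found by Mosconi and Tilli [6]. We follow their scheme of passing to a limiting density of length, but our local estimate must involve all tracks at once.

The closest mathematics is polarization. Ambrus, Ball and Erdélyi [7] showed that equally spaced points maximize the minimum of the inverse-square potential on a circle, and [8] extends this to convex kernels. Martínez and Ortega-Moreno [9] proved the strong polarization inequality in all dimensions. Galicer, Ortega-Moreno and Pinasco [10] added weights: for unit vectors $v_i$ and positive $p_i$ summing to one, some unit vector $u$ satisfies $\sum p_i^2/\langle v_i,u\rangle^2\le1$.

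Wrapping an unbroken lane around a circle turns the planar case of [10] into the bound $\pi\sum r_i$ on its width, so we do not claim that bound alone as new. These results, however, locate one point of low potential. Ours controls how low the potential is and on how large a set, and it implies the planar case of [10] (Remark V.1). The integral form is what lets us treat crossing tracks and average losses, and its equality case yields the logarithmic term. It is an inverse-square analogue of Boole's identity $|\{u:|\sum c_i/(u-a_i)|>1\}|=2\sum c_i$ for $c_i>0$ [11].

## III. PROBLEM FORMULATION

### A. Search Space and Sensing Model

The search space is $X=[0,D]^2$, and the prior $\phi$ is a probability density on $X$. Locations and time are continuous. We write $|\cdot|$ for length or area.

In [1], a sensor at distance $u$ has variance $u^2/2+\epsilon$, and $f$ denotes the fused variance. A point is sensed when $\sqrt{\gamma_s/f}\ge z_0:=\mathbf Q^{-1}(\delta)+\mathbf Q^{-1}(P_{fa})$. Here $\gamma_s$ is the signal strength, $\mathbf Q$ is the Gaussian tail function, and $\delta$ and $P_{fa}$ are the miss and false-alarm levels. We set the regularizer $\epsilon$ to zero and allow unequal sensors. A point $q$ is then *sensed* when

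$$F(q,x)=\sum_{i=1}^n\frac{r_i^2}{\|q-x_i\|^2}\ge1, \tag{1}$$

where $r_i$ is the range of agent $i$ acting alone. Identical agents have $r=\sqrt{2\gamma_s}/z_0$ and $f=r^2/(2F)$.

### B. Lane Width

Let a formation translate along a fixed heading, with cross-track coordinates $a_1\le\dots\le a_n$. Placing the agents abreast minimizes all their distances to each line of travel simultaneously. The swept lane then has cross-section

$$E(a)=\{u\in\mathbb R:F_a(u)\ge1\},\qquad F_a(u)=\sum_i\frac{r_i^2}{(u-a_i)^2}.$$

The widest lane is $W=\sup_a|E(a)|$. Put $R=\sum_i r_i$. Without fusion the corresponding width is $2R$.

### C. Search Objective

A *plan* assigns to agent $i$ a trajectory $x_i(t)\in X$ of length $L_i$ over a finite horizon. Its *effort* is $\pi\sum_i r_iL_i$, and the best precision it achieves at $q$ is

$$M(q)=\max_tF(q,x(t)).$$

A *loss* is a convex nonincreasing function $\Psi:(0,\infty)\to[0,\infty)$, extended to $0$ and $\infty$ by limits. For a given effort, we seek to minimize $\int_X\phi\,\Psi(M)$ and to maximize the sensed area $|\{M\ge1\}|$, taken within $X$.

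## IV. ALGORITHM METHODOLOGY

Unboundedly many identical agents, abreast at spacing $\pi r/\kappa$, spend effort $\kappa$ per unit area. By the identity $\sum_{j\in\mathbb Z}(u-j\pi)^{-2}=\sin^{-2}u$, they produce the precision $\kappa^2/\sin^2u$, where $u$ is a rescaled cross-track coordinate. Their mean loss is

$$\bar\Psi(\kappa)=\frac1\pi\int_0^\pi\Psi\Big(\frac{\kappa^2}{\sin^2u}\Big)du,\qquad\bar\Psi(0)=\Psi(0).$$

Distributing a total effort $\Lambda>0$ over $X$ suggests the value

$$J(\Lambda)=\inf\Big\{\int_X\phi\,\bar\Psi(\kappa):\ \kappa\ge0,\ \int_X\kappa\le\Lambda\Big\}. \tag{2}$$

Algorithm 1 realizes a piecewise constant $\kappa$. Section V shows that no plan with long legs improves on (2).

> **Algorithm 1: Tiled Lawnmower**
>
> 1. **Input:** A partition of $X$ into squares $B$ of side $D_0$, densities $\kappa_B>0$, and $n$ agents of range $r$.
> 2. **Lanes:** Divide each $B$ into $N_B=\lceil D_0\kappa_B/(\pi rn)\rceil$ equal lanes. Set $a_B=D_0/(nN_B)$.
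> 3. **Sweep:** Traverse each lane abreast, with agent $j$ at offset $(j-\frac12)a_B$ from its edge. Alternate the direction of travel.
> 4. **Transit:** Move between consecutive lanes and squares along straight segments.

## V. ANALYSIS

Throughout, for $\theta>0$ and $s\in[0,\infty]$, let

$$\psi_\theta(s)=\sqrt{(\theta-s)_+}.$$

This function has a simple meaning. Where the precision is already $s$, raising it to $\theta$ by an even sweep of very weak sensors costs effort $\psi_\theta(s)$ per unit area.

### A. An Inequality on the Line

**Lemma V.1 (Root inequality).** *For all real $a_i$, positive $r_i$ and $\theta>0$,*

$$\int_{\mathbb R}\big(\sqrt\theta-\psi_\theta(F_a(u))\big)\,du\le\pi R. \tag{3}$$

*Equality holds if the $a_i$ are distinct and $\min F_a\le\theta$ on every gap $(a_j,a_{j+1})$. In particular, $|\{F_a\ge\theta\}|\le\pi R/\sqrt\theta$.*

*Proof.* Replacing $r_i$ by $r_i/\sqrt\theta$, take $\theta=1$. Coincident sensors act as one sensor of range $(\sum r_i^2)^{1/2}\le\sum r_i$, so take the $a_i$ distinct. Extend $F_a$ to a rational function, and on the upper half-plane put

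$$V(z)=\operatorname{Re}\sqrt{1-F_a(z)}-1,$$

using the root with nonnegative real part. The function $\zeta\mapsto\operatorname{Re}\sqrt\zeta$ is continuous and nonnegative, vanishes on $(-\infty,0]$, and is harmonic elsewhere. It is therefore subharmonic on $\mathbb C$. Hence $V$ is continuous and subharmonic, and $V(z)=O(|z|^{-2})$ at infinity.

Fix $y>0$. On $\operatorname{Im}z\ge y$ the function $V$ is bounded, so it lies below the Poisson integral of its boundary values:

$$\pi Y\,V(iy+iY)\le\int_{\mathbb R}\frac{Y^2}{u^2+Y^2}\,V(u+iy)\,du\qquad(Y>0).$$

Letting $Y\to\infty$ gives

$$\int_{\mathbb R}V(u+iy)\,du\ge0. \tag{4}$$

Near $a_j$ we have $(z-a_j)^2(F_a(z)-1)=r_j^2+O(|z-a_j|^2)$. The square roots of $1-F_a$ are thus $\pm ir_j/(z-a_j)+O(|z-a_j|)$. Since $\operatorname{Re}\frac{i}{z-a_j}=\frac{\operatorname{Im}z}{|z-a_j|^2}$, the function

$$P(z)=\sum_jr_j\frac{\operatorname{Im}z}{|z-a_j|^2}$$

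satisfies $|(V-P)(u+iy)|\le C/(1+u^2)$ for all $0<y\le1$. As $y\downarrow0$, this difference tends to $\psi_1(F_a(u))-1$ for $u\notin\{a_j\}$. Also $\int P(u+iy)\,du=\pi R$ for every $y$. Dominated convergence turns (4) into (3).

Now suppose that every gap has $\min F_a\le1$, and let $s\ge1$. The equation $F_a=s$ has a root on each outer ray and two roots, counted with multiplicity, in each gap. These are all the $2n$ roots of the numerator of $s-F_a$. So $1-F_a$ omits $(-\infty,0]$ in the upper half-plane. Then $V$ is harmonic, and every step is an equality.

The last claim holds because the integrand of (3) is nonnegative and equals $\sqrt\theta$ on $\{F_a\ge\theta\}$. ∎

**Remark V.1 (Polarization).** Apply (3) with ranges $p_i$ at the points $\alpha_i+k\pi$, $1\le k\le N$. On $[\sqrt N,\pi N-\sqrt N]$ this field is within $O(N^{-1/2})$ of its periodic extension. Dividing by $\pi N$ and letting $N\to\infty$ yields

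$$\frac1\pi\int_0^\pi\Big(1-\sum_i\frac{p_i^2}{\sin^2(u-\alpha_i)}\Big)_+^{1/2}du\ \ge\ 1-\sum_ip_i .$$

The potential is therefore below $1$ on at least a fraction $1-\sum p_i$ of all directions. Letting $\sum p_i\uparrow1$ recovers the planar case of [10].

### B. The Widest Lane

**Theorem V.2 (Lane width).**

*(i) The supremum $W$ is attained. Every maximizer has distinct $a_i$, and $\min F_a=1$ on every gap.*

*(ii) With $r_*=\max_ir_i$,*
$$\pi R-2r_*\big(1+\ln(R/r_*)\big)\le W<\pi R.$$

*(iii) For $n$ agents of range $r$,*
$$W=r\Big(\pi n-\frac1\pi\ln n+O(1)\Big).$$

*Proof.* (i) Suppose that $F_a<1$ somewhere in a gap. By convexity, this happens on a single interval $(b,b')$ of that gap. Translate the half-line $[b',\infty)$, with its agents, to the left by $b'-b$. At every point of the two half-lines the field increases strictly. So the hole closes, no new hole opens, and the ends of $E$ move outward. Hence $|E|$ increases strictly.

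We may therefore restrict to configurations for which $E$ is an interval. Modulo translation they form a compact set, since $|E|\le\pi R$. Also $|E(a)|$ is continuous in $a$. So a maximizer exists, and $E$ is an interval for every maximizer.

Suppose next that a maximizer has $F_a>1$ on all of $[a_j,a_{j+1}]$, which includes the case $a_j=a_{j+1}$. We use the spreading move of [7], [8]. Move $a_j$ left by $t/r_j^2$ and $a_{j+1}$ right by $t/r_{j+1}^2$. For $u$ outside the enlarged interval, $K(a)=(u-a)^{-2}$ is strictly convex on that interval. The field at $u$ thus changes by more than $t(K'(a_{j+1})-K'(a_j))\ge0$. Inside the enlarged interval, the field stays above $1$ for small $t$, by continuity. So $E$ grows strictly, a contradiction.

(ii) Take a maximizer and write $E=[b_-,b_+]$. By (i), equality holds in (3), so

$$\pi R-W=\int_{\mathbb R\setminus E}\big(1-\sqrt{1-F_a}\big)\,du>0. \tag{5}$$

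For $s\in[0,1]$ we have

$$\tfrac s2\le1-\sqrt{1-s}\le\tfrac s2+\tfrac{s^2}2\le s. \tag{6}$$

A point with $F_a=1$ lies at distance at least $r_j$ from $a_j$. So gap $j$ has length at least $r_j+r_{j+1}$, and $b_+-a_j\ge S_j:=r_j+\dots+r_n$. Consequently

$$\int_{b_+}^\infty F_a=\sum_j\frac{r_j^2}{b_+-a_j}\le\sum_jr_j\min\Big(1,\frac{r_*}{S_j}\Big)\le\int_0^R\min\Big(1,\frac{r_*}s\Big)ds .$$

The last integral equals $r_*(1+\ln(R/r_*))$. The left ray is treated in the same way, and (5) and (6) give (ii).

(iii) Scale to $r=1$. Let $d_k=b_+-a_{n+1-k}\ge k$, and let $F^{(k)}$ be the field of the $k$ rightmost agents. We show that, uniformly in $n$,

$$d_k=\pi k+O(\sqrt k). \tag{7}$$

All gaps are at least $2$. So at distance $s\ge1$ beyond a block of consecutive agents, the field of that block is at most $\sum_{j\ge0}(s+2j)^{-2}\le2/s$. If the block has $k$ agents, the integral of its field over $s\ge1$ is at most $\sum_{j=0}^{k-1}(1+2j)^{-1}\le1+\ln k$.

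Since $F^{(k)}\le F_a$, the equality case of Lemma V.1 applies to $F^{(k)}$. Using $1-\psi_1(s)\le\min(1,s)$, we get

$$\pi k\le d_k+2+2(1+\ln k).$$

For the other direction, let $k\ge16$. On $[a_{n+1-k}+\sqrt k,\,b_+]$ the remaining agents contribute at most $2/\sqrt k$, so $F^{(k)}\ge1-2/\sqrt k$ there. Lemma V.1 gives

$$d_k-\sqrt k\le\pi k\,(1-2/\sqrt k)^{-1/2}.$$

For $k<16$, the distance $d_k$ is bounded by $d_{16}$, or by $W<16\pi$ if $n<16$. This proves (7).

It follows that $\int_{b_+}^\infty F_a=\sum_k1/d_k=\frac1\pi\ln n+O(1)$. Moreover $F_a(b_++s)\le2/(1+s)$, so $\int_{b_+}^\infty F_a^2=O(1)$. By (6), each of the two rays contributes $\frac1{2\pi}\ln n+O(1)$ to (5). ∎

### C. Proof of Lawnmower Optimality

*Model.* We consider a sequence of plans in the fixed square $X$, and all limits refer to this sequence. The number of agents and their ranges may vary along it.

**Assumption V.1 (Long legs).**

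- (A1) Agent $i$ stays within $\eta r_i$ of a polygon inscribed in its trajectory, where $\eta\to0$. The edges $\sigma_k$ of these polygons are the *legs*. Leg $k$ has length $\ell_k$ and carries the range $\rho_k$ of its agent.
- (A2) $\sum_k\rho_k^2(1+|\ln\rho_k|)^2\to0$.
- (A3) $\limsup\pi\sum_ir_iL_i\le\Lambda$.

For identical agents with total leg length of order $1/r$, (A2) says that the mean leg is much longer than $r\ln^2(1/r)$. Tracks of uniformly bounded curvature also qualify if $nr^2\ln^2r\to0$, as chords of length $r^{2/3}$ show. Nothing is assumed about headings, crossings or timing.

*Constants.* Write $\ln^+=\max(\ln,0)$ and define

$$G(q)=\sum_k\frac{\rho_k^2}{\operatorname{dist}(q,\sigma_k)^2},\qquad\Xi_\theta=2\pi\sum_k\rho_k^2\Big(1+\ln^+\frac{2D\sqrt\theta}{\rho_k}\Big)^2 .$$

By (A2), $\Xi_\theta\to0$ for each $\theta$. If $G(q)\le\theta$, then every leg is at distance at least $\rho_k/\sqrt\theta$ from $q$. In that case (A1) gives $M(q)\le(1-\eta\sqrt\theta)^{-2}G(q)$ for small $\eta$. Therefore

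$$\psi_\theta(M)\ge\psi_\theta(G)-o(1)\quad\text{uniformly on }X. \tag{8}$$

**Lemma V.3 (Legs with arbitrary headings).** *For any finite family of segments in $X$, any measurable $B\subseteq X$ and any $\theta>0$,*

$$\int_B\psi_\theta(G)\ge\sqrt\theta\,|B|-\pi\sum_k\rho_k\ell_k-\sqrt{|B|\,\Xi_\theta}.$$

*Proof.* We may assume $\ell_k>0$, since slightly enlarging a segment only increases $G$. Fix a direction $e$ parallel to no segment, and let $\alpha_k\in(0,\pi/2]$ be its angle with $\sigma_k$. Split $G(q)=G_e^+(q)+G_e^-(q)$, where $G_e^+$ collects the segments that meet the line $q+\mathbb Re$.

Parametrize such a line by arclength $u$. If it meets $\sigma_k$ at $u=a_k$, then $\operatorname{dist}(\cdot,\sigma_k)\ge|u-a_k|\sin\alpha_k$ along it. By Lemma V.1, the integral of $\sqrt\theta-\psi_\theta(G_e^+)$ over the line is at most $\pi\sum\rho_k/\sin\alpha_k$, summed over the segments met. The lines meeting $\sigma_k$ fill a strip of width $\ell_k\sin\alpha_k$. Integrating over all lines, the sines cancel:

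$$\int_B\big(\sqrt\theta-\psi_\theta(G_e^+)\big)\le\pi\sum_k\rho_k\ell_k .$$

Pointwise, $\psi_\theta(G_e^+)\le\psi_\theta(G)+\min(\theta,G_e^-)^{1/2}$. By Cauchy–Schwarz, it suffices to show that $\int_X\min(\theta,G_e^-)$ is at most $\Xi_\theta$ on average over a uniformly random $e$.

Let $\beta,\beta'$ be the angles at the endpoints of $\sigma_k$ in the triangle formed by $\sigma_k$ and $q$. A random line through $q$ misses $\sigma_k$ with probability $(\beta+\beta')/\pi$. So the average is at most

$$\sum_k\int_X\frac{\beta+\beta'}\pi\min\Big(\theta,\frac{\rho_k^2}{\operatorname{dist}(q,\sigma_k)^2}\Big)dq .$$

For the term in $\beta$, use polar coordinates about that endpoint, with radius $s\le2D$ and $\beta=\pi t$. The distance to $\sigma_k$ is at least $s\sin\beta$ if $t\le\frac12$, and equals $s$ otherwise. In both cases it is at least $st$. Substituting $y=st$, the term is at most

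$$2\pi\int_0^1\!\!\int_0^{2D}t\min\Big(\theta,\frac{\rho_k^2}{s^2t^2}\Big)s\,ds\,dt=2\pi\int_0^{2D}\min\Big(\theta,\frac{\rho_k^2}{y^2}\Big)\,y\ln\frac{2D}y\,dy .$$

With $m=\ln^+(2D\sqrt\theta/\rho_k)$, this is at most $\pi\rho_k^2(\frac12+m+m^2)\le\pi\rho_k^2(1+m)^2$. The term in $\beta'$ obeys the same bound. ∎

**Lemma V.4 (Local effort).** *Under (A1)–(A3), there are a subsequence and a function $\kappa\ge0$ with $\int_X\kappa\le\Lambda$ such that, for every $\theta>0$,*

$$\liminf\int_X\phi\,\psi_\theta(G)\ge\int_X\phi\,(\sqrt\theta-\kappa)_+ .$$

*The same holds with $M$ in place of $G$.*

*Proof.* Give each leg the mass $\pi\rho_k$ per unit length. Along a subsequence, these measures converge weakly to a measure $\mu$ of mass at most $\Lambda$. Let $\kappa$ be the density of its absolutely continuous part.

Fix $\theta$, and let $w\ge0$ be any weak-$*$ limit point of $\psi_\theta(G)$ in $L^\infty(X)$. Take a closed square $B\subseteq X$ and its closed $s$-neighborhood $B^s$, which is convex. Replacing each $\sigma_k$ by $\sigma_k\cap B^s$ lowers $G$ on $B$ by at most $s^{-2}\sum\rho_k^2\to0$. Lemma V.3, applied to the shortened legs, gives

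$$\int_Bw\ge\sqrt\theta\,|B|-\mu(B^s).$$

Let $s\downarrow0$, and then shrink $B$ to a point. By differentiation of measures, $w\ge\sqrt\theta-\kappa$ almost everywhere. This proves the claim for $G$, and (8) transfers it to $M$. ∎

**Theorem V.5 (Universal optimality).** *Let $\Psi$ be any loss and $\phi$ any prior.*

*(i) Under (A1)–(A3), $\liminf\int_X\phi\,\Psi(M)\ge J(\Lambda)$. The same holds with $G$ in place of $M$.*

*(ii) For every $\varepsilon>0$ there are a partition and densities $\kappa_B$ for which Algorithm 1, with $n\to\infty$ and $nr\to0$, satisfies (A1)–(A3) and $\limsup\int_X\phi\,\Psi(M)\le J(\Lambda)+\varepsilon$.*

*Proof.* (i) Convexity gives $\Psi(s)=\Psi(\infty)+\int(t-s)_+\Psi''(dt)$ with $\Psi''\ge0$. Also

$$(t-s)_+=\frac2\pi\int_0^t\frac{\psi_\theta(s)}{\sqrt{t-\theta}}\,d\theta .$$

Hence there is a nonnegative measure $\nu$ with

$$\Psi(s)=\Psi(\infty)+\int\psi_\theta(s)\,\nu(d\theta). \tag{9}$$

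Substitute $t=\cot u$ and use $\int_{-b}^b\frac{\sqrt{b^2-t^2}}{1+t^2}dt=\pi(\sqrt{1+b^2}-1)$. This gives

$$\frac1\pi\int_0^\pi\psi_\theta\Big(\frac{\kappa^2}{\sin^2u}\Big)du=(\sqrt\theta-\kappa)_+ .$$

Thus

$$\bar\Psi(\kappa)=\Psi(\infty)+\int(\sqrt\theta-\kappa)_+\,\nu(d\theta). \tag{10}$$

Pass to a subsequence realizing the lower limit, and then to the subsequence of Lemma V.4. By (9), Fatou's lemma in $\theta$, and (10), the lower limit is at least $\int\phi\,\bar\Psi(\kappa)\ge J(\Lambda)$.

(ii) By (10), $\bar\Psi$ is convex. It is bounded and continuous on $[c,\infty)$ for each $c>0$. Take a near-minimizer $\kappa$ of (2) and replace it by $(1-t)\kappa+t\Lambda/|X|$ with $t$ small. By convexity it remains a near-minimizer, and it is now bounded away from zero. Its averages over dyadic squares converge to it almost everywhere. By dominated convergence, a fine enough dyadic partition gives admissible constants $\kappa_B>0$ whose value in (2) is at most $J(\Lambda)+\varepsilon$.

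Run Algorithm 1 with these constants. Then $\pi r/a_B\to\kappa_B$, and the sweeps of $B$ use effort $\pi rnN_BD_0\to\kappa_B|B|$. Each agent travels a bounded distance in transit, which adds effort $O(nr)\to0$. There are $O(1/r)$ legs. So (A1)–(A3) hold.

Everywhere in $B$ we have $M\ge4r^2/a_B^2$. Consider a point of $B$ with cross-track coordinate $u$, measured from the edge of $B$, that has at least $\sqrt n$ agents on each side within its lane. When the team passes it,

$$F=\frac{(\pi r/a_B)^2}{\cos^2(\pi u/a_B)}-O(n^{-1/2}).$$

The other points of $B$ have area $O(n^{-1/2})$. The loss $\Psi$ is bounded and uniformly continuous away from zero, and the period $a_B$ tends to zero. Averaging the periodic function against $\phi$ gives $\limsup\int_B\phi\,\Psi(M)\le\bar\Psi(\kappa_B)\int_B\phi$. Sum over $B$. ∎

**Corollary V.5.1 (Coverage; variance; detection).** *Assume (A1)–(A3).*

*(i) The sensed area satisfies $\limsup|\{M\ge1\}|\le\Lambda$. In particular, $n$ identical agents of speed at most $v$ need time*
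$$T\ge(1-o(1))\,\frac{|X|}{\pi rnv}$$
*to sense all of $X$. This is attained when $n\to\infty$ and $nr\to0$.*

*(ii) For identical agents with total track length $L$ and $\pi rL\to\Lambda$,*
$$\int_X\phi(q)\min_tf(q,x(t))\,dq\ \ge\ \frac{1-o(1)}{4\pi^2L^2}\Big(\int_X\phi^{1/3}\Big)^3 .$$
*The constant is sharp, and the optimal density of tracks is proportional to $\phi^{1/3}$.*

*(iii) Let the tracks be the polygons themselves, and let the target be uniform on $X$. Suppose that agent $i$ detects it, independently, at rate $r_i^2/(2\|q-x_i\|^3)$ per unit of track length. Then the probability of detection is at most $\operatorname{erf}(\Lambda/|X|)+o(1)$.*

*Proof.* (i) By (8) and Lemma V.3,

$$|\{M<1\}|\ge\int_X\psi_1(M)\ge|X|-\Lambda-o(1).$$

The time bound follows from $L_i\le vT$. For attainment, sweep $\lceil D/W\rceil$ lanes with a maximizer from Theorem V.2. Each agent travels at most $D^2/W+2D$, there are $O(1/r)$ legs, and $W\sim\pi rn\to0$.

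(ii) For $\Psi(s)=1/s$ we have $\bar\Psi(\kappa)=1/(2\kappa^2)$. Hölder's inequality gives

$$\int\phi^{1/3}\le\Big(\int\phi\,\kappa^{-2}\Big)^{1/3}\Lambda^{2/3},$$

with equality for $\kappa\propto\phi^{1/3}$ of mass $\Lambda$. So $J(\Lambda)=(\int\phi^{1/3})^3/(2\Lambda^2)$. Apply Theorem V.5 with $\min_tf=r^2/(2M)$.

(iii) Let $y^*$ be the point of $\sigma_k$ nearest to $q$, at distance $d$. Then $\|q-y\|^2\ge d^2+\|y-y^*\|^2$ for $y\in\sigma_k$. The detection rate integrated over this leg is thus at most

$$\int_{\mathbb R}\frac{\rho_k^2\,ds}{2(d^2+s^2)^{3/2}}=\frac{\rho_k^2}{d^2}.$$

A target at $q$ is therefore missed with probability at least $e^{-G(q)}$. For $\Psi(s)=e^{-s}$, Craig's formula [12] reads $\bar\Psi(\kappa)=\operatorname{erfc}\kappa$. This function is convex and decreasing on $[0,\infty)$, so Jensen's inequality gives $J(\Lambda)=\operatorname{erfc}(\Lambda/|X|)$. Apply Theorem V.5(i) to $G$. ∎

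Without fusion, the coverage time in (i) has $2$ in place of $\pi$. The nearest-track analogue of (ii) has $24$ in place of $4\pi^2$ [6]. Fusion therefore speeds up coverage by the factor $\pi/2$ and divides the variance by $\pi^2/6$.

In (iii), Koopman's sweep width is $w=\int(1-e^{-r^2/u^2})\,du=2\sqrt\pi\,r$. The bound reads $\operatorname{erf}\big(\frac{\sqrt\pi}2\,wL/|X|\big)$, which is exactly the value he computed for equally spaced parallel tracks [5].

### D. Unrestricted Trajectories

**Theorem V.6 (A bound without long legs).** *Every plan satisfies*

$$|\{M\ge1\}|\le\sum_i\Big[4r_iL_i+\pi r_i^2\Big(1+2\ln^+\frac D{r_i}\Big)\Big].$$

*Proof.* Let $g_i$ be the distance to track $i$. Then $\mathbf 1\{M\ge1\}\le\sum_i\min(1,r_i^2/g_i^2)$. The $s$-neighborhood of a curve of length $L_i$ has area at most $2L_is+\pi s^2$. Indeed, for a polygon each new edge adds at most $2s$ times its length, and the general case follows by approximation. Hence

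$$\int_X\min\Big(1,\frac{r_i^2}{g_i^2}\Big)\le\int_0^1\Big[\frac{2L_ir_i}{\sqrt t}+\pi\min\Big(\frac{r_i^2}t,D^2\Big)\Big]dt,$$

which is at most the $i$-th summand. ∎

**Remark V.2 (Scope and limitations).** *Turning.* For tracks that violate Assumption V.1, we have not determined the sharp constant. The largest asymptotic sweep rate per unit of range and of track length lies between $\pi$ and $4$, and we conjecture that it is $\pi$. *Communication.* The bounds on what a team can sense hold with or without connectivity constraints. The constructions need neighbors in the line to be able to share measurements. *Regularization.* A positive $\epsilon$, or sampling in discrete time, only lowers $M$ and so preserves those bounds. Attainment is proved for $\epsilon=0$ and continuous time.

## VI. NUMERICAL EXAMPLES

Table I solves the conditions of Theorem V.2(i) for small teams with $r=1$. For $n=2$, the midpoint condition places the agents at $\pm\sqrt2$, and the lane ends at $\pm\sqrt6$. The last column is the bounded term of Theorem V.2(iii), which varies little even at these sizes.

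**Table I: Optimal formations**

| $n$ | Positions | $W$ | Gain $W/(2n)$ | $\pi n-\frac1\pi\ln n-W$ |
|---|---|---|---|---|
| 1 | $0$ | $2$ | $1$ | $1.14$ |
| 2 | $\pm1.414$ | $4.899$ | $1.22$ | $1.16$ |
| 3 | $0,\ \pm2.906$ | $7.903$ | $1.32$ | $1.17$ |

The simulations in [1] use ten agents with $r=0.15$. Theorem V.2(ii) puts their widest lane between $3.72$ and $4.72$, compared with $3$ without fusion. Such a formation spaces its agents beyond the radio range of $0.1$ used there. In that setting, communication limits the lane well before sensing does.

## VII. CONCLUSION

Inverse-variance fusion can enlarge a team's footprint by an unbounded factor, yet it widens the swept lane by a factor that only approaches $\pi/2$. One integral inequality gives this constant and its logarithmic correction. The same inequality shows that a lawnmower with suitably graded spacing is asymptotically optimal among plans with long legs, for every prior and every convex nonincreasing loss. Whether tight turning can do better remains open.

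## REFERENCES

[1] G. J. Ziavras, Z. Zhang, S. Sundaram, and C. G. Brinton, "Belief-driven search in connectivity-constrained mobile sensor networks with convergence guarantees," arXiv:2610.38256, 2026.

[2] B. Wang, W. Wang, V. Srinivasan, and K. C. Chua, "Information coverage for wireless sensor networks," *IEEE Commun. Lett.*, vol. 9, 2005.

[3] G. Yang and D. Qiao, "Barrier information coverage with wireless sensors," in *Proc. IEEE INFOCOM*, 2009.

[4] G. Xing, R. Tan, B. Liu, J. Wang, X. Jia, and C.-W. Yi, "Data fusion improves the coverage of wireless sensor networks," in *Proc. ACM MobiCom*, 2009.

[5] B. O. Koopman, *Search and Screening*, OEG Report 56, 1946.

[6] S. J. N. Mosconi and P. Tilli, "Γ-convergence for the irrigation problem," *J. Convex Anal.*, vol. 12, 2005.

[7] G. Ambrus, K. M. Ball, and T. Erdélyi, "Chebyshev constants for the unit circle," *Bull. London Math. Soc.*, vol. 45, 2013.

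[8] D. P. Hardin, A. P. Kendall, and E. B. Saff, "Polarization optimality of equally spaced points on the circle for discrete potentials," *Discrete Comput. Geom.*, vol. 50, 2013.

[9] Á. D. Martínez and O. Ortega-Moreno, "Polarization problems and Coxeter systems," arXiv:2605.28744, 2026.

[10] D. Galicer, O. Ortega-Moreno, and D. Pinasco, "Strong polarization and entropy," arXiv:2606.02567, 2026.

[11] G. Boole, "On the comparison of transcendents, with certain applications to the theory of definite integrals," *Phil. Trans. R. Soc. London*, vol. 147, 1857.

[12] J. W. Craig, "A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations," in *Proc. IEEE MILCOM*, 1991.
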